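# Telling Signaling from Human Capital with a Resource Constraint: Local Tests and Generic Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Senders divide limited resources among $n$ signals at prices that vary across markets. They differ along $k$ dimensions, $j$ of which are hidden from receivers. We ask what can be learned from the set of portfolios chosen in each market, near a point where a D1 equilibrium is smooth and strictly separating and the constraint binds. These data determine an antisymmetric form of rank at most $2j$. Under a nondegeneracy condition, its rank is generically $2\min\{j,\lfloor (n-k-1)/2\rfloor\}$. Local data therefore generically distinguish signaling from human capital when $n\ge k+3$, and this threshold is sharp. With more signals they generically identify the smallest number of hidden dimensions that fits. Among models with that number, they also identify which dimensions are hidden and which changes in the constraint leave each sender indifferent.

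## 1 Introduction

Able students acquire more credentials and earn more. They may be investing in skills that employers can see, or they may be proving an ability that employers cannot see. The two explanations have different welfare implications, and they are hard to tell apart. One reason is that the analyst does not know what employers know. Another is that the markets she compares need not have the same mix of people.

Han and Sam (2024) treat multidimensional signaling as the choice of a portfolio under a resource constraint. We take the analogy literally and develop the demand theory of such portfolios. This yields a test between the two explanations that survives both difficulties.

In our model there are $n$ signals and $k$ dimensions of heterogeneity. The analyst sees none of these dimensions, and receivers see all but $j$ of them. Human capital is the case $j=0$. Payoff functions and the set of types are common to all markets, while the distribution of types may vary arbitrarily. The analyst sees only which portfolios are chosen in each market. She needs neither wages nor a panel. All results concern exact data near a *regular* point, where the equilibrium is smooth and strictly separating and resources have a positive shadow value.

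A sender in a D1 equilibrium balances her own surplus against deterring imitators. The weights on deterrence respond to prices, and this breaks Slutsky symmetry. Individual Slutsky matrices are not observed, but their restrictions to a subspace of dimension $n-k-1$ are. We obtain four results.

1. The observable asymmetry has rank at most $2j$. If it is nonzero, no maximizer of a continuous objective stays among the observed portfolios as prices vary locally. If it vanishes and a strict law of demand holds, a human capital economy reproduces the local data (Theorem 1).
2. At nondegenerate points, the rank is generically as large as these bounds allow. Thus $k+3$ signals generically reveal signaling, fewer do not, and $k+2j+1$ signals generically reveal all $j$ hidden dimensions (Theorem 2 and Corollary 1).
3. With enough signals (six if $k=1$), the data generically identify what receivers observe and the direction of the price gradient of each sender's welfare. If senders can be matched across markets, their complete-information indifference surfaces are identified too. Identification is among regular models with at most $j$ hidden dimensions (Theorem 3).
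4. Han and Sam's two-signal model lies below the threshold, but its separability compensates. Given matched data that cover the lowest type, its marginal payoffs are identified up to scale, provided the net return to the non-cognitive signal is nowhere linear or logarithmic (Theorem 4).

### Related Work

Han and Sam (2024) characterize equilibrium for given primitives, with two signals, a scalar type and fixed relative prices. Earlier work on many signals includes Wilson (1985), Quinzii and Rochet (1985), Engers (1987) and Ramey (1996). The least-cost condition in our Lemma 1 is a local, resource-constrained version of a principle from that literature. Our subject is the inverse problem of going from choices to primitives.

Lang and Kropp (1986) and Bedard (2001) test the model of Spence (1973) through the effect that one group's opportunities have on another group's schooling. The same spillover drives our test. Fang (2006) estimates a structural model, and Aryal, Bhuller and Lange (2022) combine instruments with employer learning. Huntington-Klein (2021) argues that the relative contributions of the two explanations cannot be resolved empirically. We know of no earlier result that counts or locates hidden dimensions from the supports of choice distributions.

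Low-rank departures from Slutsky symmetry, and the use of exterior calculus to study them, come from Browning and Chiappori (1998) and Chiappori and Ekeland (2006). There the rank is governed by the number of decision makers in a group whose demand function is observed. Here demand functions are not observed, the weights are set by incentive constraints, and perturbations must preserve a global D1 equilibrium. Kono (2025) shows that average Slutsky symmetry is untestable under unrestricted heterogeneity. Our test relies on a bound on its dimension.

## 2 The Model

A sender chooses a portfolio $m\in\mathbb R^n_+$. A *market* is a vector $q$ in an open subset of $\mathbb R^n_{++}$, equal to the prices of the signals divided by the amount of resources $M$. The feasible set is
$$\mathcal C(q)=\{m\in\mathbb R^n_+:q\cdot m\le1\}.$$
Han and Sam have $n=2$ and $q=(1,1)/M$.

Types $\theta=(s,t)$ lie in a compact box $\Theta\subset\mathbb R^{k-j}\times\mathbb R^j$, where $1\le k<n$. Competitive receivers observe $q$, $s$ and $m$, but not $t$. At wage $w$, the sender gets $w-c(m,\theta)$ and the receiver gets $f(m,\theta)-w$.

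**Assumption 1.** The functions $f$ and $c$ are smooth ($C^\infty$) and common to all markets.

**Assumption 2.** The type distribution in every market has support $\Theta$.

Variables in subscripts denote derivatives. Write $S=f-c$ for surplus and $R=-c_t\in\mathbb R^j$. A *human capital economy* has $j=0$, so that each sender maximizes $S(\cdot,\theta)$ on $\mathcal C(q)$.

Let $U(\theta,q)$ be the equilibrium payoff. Given $(s,q)$, the wage at which type $t$ is just willing to send $m$ is
$$\rho(t;m)=U(s,t,q)+c(m,s,t).$$
Criterion D1 (Banks and Sobel 1987; Cho and Kreps 1987) discards a type if another gains strictly at every wage at which she gains weakly. The survivors are the minimizers of $\rho(\cdot;m)$.

**Definition 1.** A *D1 equilibrium* specifies choices $m(\theta,q)$ and beliefs in each market such that:

1. wages equal the expectation of $f$, and choices are optimal given wages;
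2. on-path beliefs follow Bayes' rule and are supported on the closure of the set of types sending the portfolio;
3. off-path beliefs are supported on the minimizers of $\rho(\cdot;m)$.

Optimality gives $w\le\rho(t;m)$ for all $t$, with equality for those who send $m$. Hence, at every feasible portfolio,
$$\text{the belief is supported on }\arg\min_t\rho(t;m),\qquad w\le\min_t\rho(t;m).\tag{1}$$

Lemma 1 and the examples' key ideas appear in the text. The remaining proofs follow the conclusion.

## 3 Portfolio Choice in Equilibrium

Given $(s,q)$, the loss to type $t$ from imitating $t'$ is
$$\Gamma(t,t')=\rho(t;m')-\rho(t';m'),\qquad m'=m(s,t',q).$$

**Definition 2.** A point $(\theta_0,q_0)$ with $\theta_0$ interior is *strictly separating* if there are $\kappa>0$ and a neighborhood $O_s\times O_t\times O_q$ such that:

(a) on this neighborhood $m$ and $U$ are smooth, $m\gg0$, $q\cdot m=1$, and $m_\theta$ has rank $k$;

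(b) $\Gamma(t,t')\ge\kappa|t-t'|^2$ whenever $(s,q)\in O_s\times O_q$ and at least one of $t,t'$ lies in $O_t$.

Other types may pool. In the familiar case where $j=1$ and $t$ affects costs only through $m_1$, with $c_{m_1t}<0$, condition (b) follows from (a) and $\partial m_1/\partial t>0$. This is because $m_1$ is nondecreasing in $t$ and
$$\Gamma(t,t')=\int_{t'}^t[R(m(\tau),\tau)-R(m(t'),\tau)]\,d\tau.$$

Write $u=\nabla_qU\in\mathbb R^n$.

**Lemma 1.** *Near a strictly separating point, $U=S(m,\theta)$, $U_t=R(m,\theta)$, and $H=R_mm_t$ is positive definite. There are unique smooth multipliers $\lambda\in\mathbb R^j$ and $\mu\ge0$ with*
$$S_m+\sum_i\lambda_iR_{i,m}=\mu q.\tag{2}$$
*They satisfy $H\lambda=f_t$ and*
$$u+\sum_i\lambda_iu_{t_i}=-\mu m.\tag{3}$$

**Proof.** Let $m=m(\theta,q)$. By (b), $t$ is the only minimizer of $\rho(\cdot;m)$. Then (1) gives $U=S(m,\theta)$, and the first-order condition for this minimum is $U_t=R(m,\theta)$. The Hessian $U_{tt}+c_{tt}$ is positive definite by (b). It equals $R_mm_t$, as one sees by differentiating $U_t=R$. Since $q\cdot m_{t_i}=0$, the vectors $q,R_{1,m},\dots,R_{j,m}$ are linearly independent.

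Take a feasible $m'$ near $m$ with $R(m',\theta)=U_t$. The function $c(m',s,\cdot)-c(m,s,\cdot)$ has zero gradient at $t$, and its second derivatives are $O(|m'-m|)$. By (b), $t$ is also the only minimizer of $\rho(\cdot;m')$. Now (1) gives $S(m',\theta)\le U$. Thus $m$ is a local solution of
$$\max\{S(m',\theta):m'\in\mathcal C(q),\ R(m',\theta)=U_t(\theta,q)\},\tag{4}$$
and (2) is its Lagrange condition.

Differentiating $U=S$ in $t$ gives $S_mm_t=-f_t$, so (2) yields $H\lambda=f_t$. Differentiating $U=S$, $U_t=R$ and $q\cdot m=1$ in $q$ gives
$$S_mm_q=u,\qquad R_{i,m}m_q=u_{t_i},\qquad q^\top m_q=-m.\tag{5}$$
Multiplying (2) by $m_q$ yields (3). ∎

We call a strictly separating point *regular* if $\mu>0$. Equation (3) is Roy's identity for signaling. When $j=0$, a price change matters to a sender only through the cost of her own portfolio. When $j>0$, it also matters through what it does to her imitators.

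## 4 Testing Signaling against Human Capital

### 4.1 Description of the Test

Near a regular point, the pairs $(q,m(\theta,q))$ form an embedded manifold $\mathcal D$ of dimension $n+k$. We call it the *local data*. Its slice $\mathcal D(q)$ is the set of portfolios that nearby types choose in market $q$, with no record of who chooses what. Two regular points *have the same local data* if their manifolds coincide near the base point.

Define
$$K=\{v\in\mathbb R^n:v\cdot m=0,\ v\cdot m_{\theta_l}=0\text{ for }l=1,\dots,k\}.$$
These price changes are compensated, to first order, for a sender and all her neighbors. Since $q\cdot m=1$ and $q\cdot m_{\theta_l}=0$, we have $\dim K=n-k-1$. For $v,v'\in K$, put
$$\sigma(v,v')=v\cdot m_qv',\qquad A(v,v')=\sigma(v,v')-\sigma(v',v).$$
Relabeling types in a way that depends on $q$ adds to $m_q$ a matrix with columns in the range of $m_\theta$. Such a matrix does not affect $\sigma$. Hence $K$, $\sigma$ and the *asymmetry* $A$ are determined by $\mathcal D$.

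Write $g_i=\nabla_q\lambda_i$.

**Theorem 1.** *Consider a regular point.*

*(a) The rank of $A$ is at most $2j$, and*
$$\mu A(v,v')=\sum_{i=1}^j\big[(g_i\cdot v)(u_{t_i}\cdot v')-(g_i\cdot v')(u_{t_i}\cdot v)\big].\tag{6}$$

*(b) Suppose $A\ne0$ at the point, and shrink $\mathcal D$ so that $A\ne0$ throughout. Then no continuous function on $\mathbb R^n_+$ has all its maximizers over $\mathcal C(q)$ in $\mathcal D(q)$ for every $q$ in a nonempty open set.*

*(c) Suppose $A=0$ near the point and $\sigma$ is negative definite at it. Then some human capital economy, with strictly concave surplus, has a regular point with the same local data and the same wages.*

Part (b) places no restriction on the smoothness or the type space of the rival human capital model.

**Example.** Let $k=j=1$, $t\in[0,1]$ and $m=(x,y_1,y_2,z)$, with
$$c=(2-t)x+\tfrac12(y_1^2+y_2^2),\qquad f=(3+t)y_1+(3+t^2)y_2+z.$$
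Let $q=(p_0,p_1,p_2,1)/M$, with $p_1,p_2<3$ and $M$ large. Set
$$y(t)=(3+t-p_1,\ 3+t^2-p_2),\qquad x(t)=\int_0^t\frac{y_1(\tau)+2\tau y_2(\tau)}{2+p_0-\tau}\,d\tau,$$
and let $z$ absorb the remaining resources. Then $U=M+\frac12|y|^2-(2+p_0-t)x$ and $U_t=x$.

After a portfolio $m'$ with first coordinate $x'$, D1 selects the type with $x(t)=\min\{x',x(1)\}$. This type satisfies $S(m',t)\le U(t)$, so no deviation pays. We thus have a D1 equilibrium, and every interior type is regular.

A compensated price change is described by its effect $dp$ on $(p_0,p_1,p_2)$. It lies in $K$ when $dp\cdot(x_t,1,2t)=0$. Take such a change with $dp_0=1$, and take $dp'=(0,2t,-1)$. Then
$$M\,A(dp,dp')=\nabla_px\cdot dp'=-\int_0^t\frac{2(t-\tau)}{2+p_0-\tau}\,d\tau\ne0 .$$
The chosen portfolios alone refute human capital at every interior type.

### 4.2 The Generic Rank

Some signaling economies have $A=0$, including the separable one used for Proposition 1 below. We show that they are exceptional when there are enough signals. Let
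$$V=\operatorname{span}(m,u_{t_1},\dots,u_{t_j}),\qquad W=\{a\in\mathbb R^n:q\cdot a=0,\ R_ma=0\}.$$
By (3), $V$ is also spanned by $u$ and the $u_{t_i}$. By Lemma 1, $\dim W=n-j-1$.

**Definition 3.** A regular point with $j\ge1$ is *nondegenerate* if, at that point:

(N1) $f_t\ne0$, or equivalently $\lambda\neq0$;

(N2) $m_q$ is invertible and $\mathbb R^n=V\oplus W$;

(N3) $m$ is the unique global solution of (4), and $S_{mm}+\sum_i\lambda_iR_{i,mm}$ is negative definite on $W$.

**Proposition 1.** *For all $1\le j\le k<n$ there is a D1 equilibrium with a nondegenerate point at which $\sigma$ is negative definite.*

**Definition 4.** A property is *generic* if it is open and dense in the following sense.

- *Open.* If it holds at a nondegenerate point, it holds there in every regular equilibrium whose $m$ and $U$ are sufficiently $C^\infty$-close near that point.
- *Dense.* Every nondegenerate point $(\theta_0,q_0)$ acquires it after an arbitrarily $C^\infty$-small change in $f$ alone. More precisely, the new economy has a D1 equilibrium in the markets near $q_0$ in which the point is nondegenerate and has the property. Choices and payoffs change only for types near $\theta_0$, and by arbitrarily $C^\infty$-small amounts.

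For use in Section 5, call a regular point *rich* if $\lambda\ne0$, $m_q$ is invertible, and the vectors
$$\partial_\theta^\alpha u\quad(|\alpha|\le3),\qquad g_i,\qquad \partial_{\theta_l}g_i\qquad(i\le j,\ l\le k)\tag{7}$$
are linearly independent. There are $n^*=\binom{k+3}{3}+j(k+1)$ of them.

**Theorem 2.** *Let $1\le j\le k<n$. At nondegenerate points, generically,*
$$\operatorname{rank}A=2\min\left\{j,\left\lfloor\frac{n-k-1}{2}\right\rfloor\right\}.$$
*If $n\ge n^*$, richness is generic.*

**Corollary 1.** *Let $1\le j\le k<n$.*

*(a) Having local data that no human capital economy shares at a regular point is generic if and only if $n\ge k+3$.*

*(b) If $n\ge k+2j+1$, then generically $j=\frac12\operatorname{rank}A$, and every regular point with the same local data has at least $j$ hidden dimensions.*

## 5 Identification

### 5.1 Many Signals

**Theorem 3.** *Consider a rich point with $j$ hidden dimensions. Suppose a regular point of another economy, with at most $j$ hidden dimensions, has the same local data. Then it has exactly $j$, and near the point:*

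*(a) the two economies divide each $\mathcal D(q)$ into the same groups of senders with a common public characteristic $s$;*

*(b) at each observed $(q,m)$, their gradients $\nabla_qU$ are nonzero multiples of each other;*

*(c) if they also match senders across markets in the same way, their surplus functions $S(\cdot,\theta)$ have the same level surfaces.*

Part (b) bears on the choice of the resource constraint, the question with which Han and Sam close. Suppose a sender benefits from extra resources, so that $q\cdot u<0$. Then the vector $\bar m=u/(q\cdot u)$ is identified, and a change $dq$ gives her a first-order gain exactly when $\bar m\cdot dq<0$. In a human capital economy, $\bar m$ would be her own portfolio.

Part (c) recovers the rates at which she would trade one signal for another if her type were public. The matching can come from a panel. When $k=1$ it can also come from ranks, if the type distribution is atomless and common to all markets and some signal increases strictly with type.

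### 5.2 Two Signals

Let $k=1$ and $m=(x,y)$, with constraint $\pi x+y\le M$. Write $t$ for the type, whether hidden or public. Call an economy *separable* if, as in Han and Sam,
$$f=f^\circ(x,t)+\alpha y,\qquad c=c^\circ(x,t)+h(y),$$
with $f^\circ$ nondecreasing in $t$. Put $F=f^\circ-c^\circ$ and $b(y)=\alpha y-h(y)$. Put $e=f^\circ_t$ if $t$ is hidden, and $e=0$ if it is public.

**Theorem 4.** *Suppose two separable economies generate the same choices as functions of $(t,\pi,M)$. Suppose there are $x_0>0$ and an open interval $I\subset(0,\infty)$ such that:*

*(i) for each $y\in I$ there is a market in which the lowest type, and no other, chooses $(x_0,y)$ and exhausts her resources;*

*(ii) $b'>0$ on $I$, and $b''/(b')^2$ is constant on no subinterval of $I$.*

*Then there is a constant $\gamma>0$ such that $(\tilde F_x,\tilde e,\tilde b')=\gamma(F_x,e,b')$ at every point that is regular in both economies and has $y\in I$. In particular, if $e>0$ at such a point, the second economy is not a human capital economy.*

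The ratio in (ii) is constant exactly where $b$ is linear or a shifted logarithm. It is constant on no interval if $h$ is real-analytic and $b$ has an interior maximum, as it does in Han and Sam. Otherwise an identity $b'(y)(a_0+a_1y)=1$ would extend to the maximizer, where $b'=0$.

## 6 Conclusion

A resource constraint makes a signaling equilibrium into a demand system. Private information appears in that system as a Slutsky asymmetry, part of which is visible without knowing who chose what. With enough signals, the visible part generically counts and locates the hidden dimensions.

The results are local, use exact derivatives, and say nothing about pooled senders. The threshold $k+3$ is sharp. We do not claim that $n^*$ is, and statistical implementation remains open.

## Proof of Theorem 1

**Part (a).** Differentiate (3) in $q$ along $v'$ and take the inner product with $v\in K$:
$$-\mu\,\sigma(v,v')=v\cdot\Big(U_{qq}+\sum_i\lambda_iU_{t_iqq}\Big)v'+\sum_i(u_{t_i}\cdot v)(g_i\cdot v').$$
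The first term on the right is symmetric. This gives (6), in which each summand has rank at most two.

**Part (b).** Suppose such a function exists for the markets in a ball $Q'$. Its maximum value $\Psi(q)$ is continuous and quasiconvex. Let $d(q)\in\mathcal D(q)$ be a maximizer. If $q'\in Q'$ and $q'\cdot d(q)<1$, then $d(q)$ is feasible at $q'$ but is not in $\mathcal D(q')$. Hence $\Psi(q')>\Psi(q)$.

Fix $q_1\in Q'$. It follows that the convex set $\{q\in Q':\Psi(q)\le\Psi(q_1)\}$ has nonempty interior and has $q_1$ on its boundary. It also follows that $d(q)$ is an inner normal at each boundary point $q\in Q'$.

By Alexandrov's theorem, the subdifferential of a convex function is differentiable almost everywhere, with a symmetric derivative (Villani 2009, Theorem 14.25). Write the boundary locally as the graph of a convex function. At some boundary point, the normal $d$, scaled by $q\cdot d=1$, is then differentiable along the boundary. Moreover, $v\cdot d'v'$ is symmetric on the tangent space $d^\perp\supset K$.

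Because $\mathcal D$ is embedded, $d(q)=m(\theta(q),q)$, with $\theta(\cdot)$ differentiable in the same sense. Thus $v\cdot d'v'=\sigma(v,v')$ on $K$. So $A=0$ at that point, a contradiction.

**Part (c).** We relabel the senders so that each new label behaves as a maximizer.

*Step 1: a normal form.* Consider the 1-form $\omega=m\cdot dq$ on $\mathcal D$. In the coordinates $(\theta,q)$, its kernel is $\mathbb R^k\times m^\perp$. On this kernel,
$$d\omega\big((\xi,v),(\xi',v')\big)=v'\cdot(m_\theta\xi+m_qv)-v\cdot(m_\theta\xi'+m_qv').$$
The subspace $\{v=0\}$ is isotropic and has dimension $k$. Its orthogonal complement is $\{v\in K\}$, which has codimension $k$, and the form restricted to that complement is $-A$. Therefore $d\omega$ has rank $2k+\operatorname{rank}A=2k$ on $\ker\omega$.

The Pfaff–Darboux theorem (Bryant et al. 1991, Chapter II) says that a nowhere-zero 1-form with this constant rank is locally a multiple of $dz-\sum_{l\le k}p_l\,dx_l$, where $z,x,p$ have independent differentials. Changing signs if needed,
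$$dz-p\cdot dx=-\hat\mu\,\omega,\qquad\hat\mu>0.\tag{8}$$

*Step 2: the new labels.* At the base point, choose a negative definite symmetric form $\beta$ on $m^\perp$ with $\beta(v,v')=v\cdot m_qv'$ for $v\in K$ and $v'\in m^\perp$. This is possible because $\sigma$ is symmetric and negative definite, and the block on a complement of $K$ can be made very negative.

The difference $\beta(v,v')-v\cdot m_qv'$ vanishes for $v\in K$. So it equals $v\cdot m_\theta Lv'$ for some linear map $L:m^\perp\to\mathbb R^k$. By the symmetry of $\beta$, the subspace $\Lambda=\{(Lv,v):v\in m^\perp\}$ is isotropic. Its dimension $n-1$ is maximal, so $\Lambda$ is the preimage in $\ker\omega$ of a Lagrangian subspace under $d(x,p)$.

A linear symplectic change of $(x,p)$ preserves (8) once a quadratic is added to $z$. We may therefore assume that $\Lambda=\ker\omega\cap\ker dx$. A tangent vector with $dx=dq=0$ then lies in $\Lambda$ and is zero. Hence $(x,q)$ are coordinates on $\mathcal D$, and we take $x$ as the new type.

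*Step 3: the surplus function.* In these coordinates $z_q=-\hat\mu m$. At the base point, $v\cdot m_qv'=\beta(v,v')$ on $m^\perp$. If $m_qv=0$, then $m\cdot v=-q\cdot m_qv=0$, so $\beta(v,v)=0$ and $v=0$. Thus $m_q$ is invertible, and we can define $\hat S$ locally by
$$\hat S(m(x,q),x)=z(x,q).$$
Differentiating in $q$ gives $\hat S_m=\hat\mu q$. Every $a\in q^\perp$ equals $m_qv$ for some $v\in m^\perp$, and differentiating again gives $a\cdot\hat S_{mm}a=\hat\mu\beta(v,v)$. So $\hat S_{mm}$ is negative definite on $q^\perp$.

For large $N$, the function $-\exp(-N\hat S)$ therefore has a negative definite Hessian in $m$ near the base point. Keep its second-order Taylor polynomial in $m$, and multiply the remainder by a cutoff of radius $\varepsilon$. The Hessian is then within $O(\varepsilon)$ of that of the polynomial, so the result is globally strictly concave.

For $x$ in a small box and $q$ near $q_0$, the portfolio $m(x,q)$ satisfies the first-order condition for this surplus function. It is thus the unique maximizer. Finally, $(m,x)$ are coordinates on $\mathcal D$. We can take productivity to equal the observed wage near the base point and define cost as productivity minus surplus. ∎

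## Proof of Proposition 1

Let $\Theta=[0,1]^k$, with $t=(\theta_1,\dots,\theta_j)$ hidden. Set $\theta_i=0$ for $k<i<n$, and let
$$c=\sum_{i<n}\big[\tfrac12m_i^2+(1-\theta_i)m_i\big],\qquad f=4\sum_{i<n}m_i+m_n+|t|^2.$$
Take markets with $p_i=q_i/q_n<2$ and $1/q_n>10n$, and write $d_i=3-p_i$. Let $m_i=d_i+2t_i$ for $i\le j$ and $m_i=d_i+\theta_i$ for $j<i<n$. Let $m_n>0$ exhaust resources. Then
$$U=\frac1{q_n}+\sum_{i\le j}\big(\tfrac12d_i^2+d_it_i+t_i^2\big)+\sum_{j<i<n}\tfrac12(d_i+\theta_i)^2,\qquad\Gamma(t,t')=|t-t'|^2.$$

For a feasible $m'$, the minimizer of $\rho(\cdot;m')$ has $t_i$ equal to the point of $[0,1]$ nearest to $(m_i'-d_i)/2$. At this type,
$$U-S(m',\theta)\ge\tfrac12\sum_{i\le j}\big[(m_i'-d_i-t_i)^2-t_i^2\big]\ge0.$$
These beliefs therefore support a D1 equilibrium. Interior types are regular, with $\lambda=t\ne0$ and $\mu=1/q_n$.

A nonzero $v\in m^\perp$ induces a nonzero change $dp$, and $v\cdot m_qv=-q_n|dp|^2$. So $\sigma$ is negative definite, and $m_q$ is invertible as in Step 3 above.

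With $\mathbf e_i$ denoting unit vectors, $R_{i,m}=\mathbf e_i$ and $u_{t_i}=-(\mathbf e_i-p_i\mathbf e_n)/q_n$. Pairing $(q,R_{i,m})$ with $(m,u_{t_i})$ gives an invertible triangular matrix, which completes (N2). After $m_n$ is eliminated, (4) is a strictly concave quadratic problem, which gives (N3). ∎

## Proofs of Theorem 2 and Corollary 1

The main step shows that payoffs can be perturbed freely near a nondegenerate point without losing the global equilibrium.

**Lemma 2.** *Let $(\theta_0,q_0)$ be nondegenerate. Let $P(\theta,q)$ be a polynomial of degree at most four whose coefficient norm $|P|$ is sufficiently small. Then there are $\tilde f$ and a D1 equilibrium of $(\tilde f,c)$ in the markets near $q_0$ such that the point is nondegenerate and, near it, $\tilde U=U+P+\text{constant}$. The changes in $f$, $m$ and $U$ are confined to types near $\theta_0$ and are $O(|P|)$ with all derivatives.*

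**Proof.** *Step 1: choices.* Given $\tilde U$, consider the system
$$q\cdot\tilde m=1,\qquad R(\tilde m,\theta)=\tilde U_t,\qquad\tilde U_q+\sum_i\tilde\lambda_i\tilde U_{t_iq}+\tilde\mu\tilde m=0.\tag{9}$$
For $\tilde U=U$ it is solved by $(m,\lambda,\mu)$. A vector in the kernel of its linearization has $\delta m\in W$ and
$$\mu\,\delta m+\sum_i\delta\lambda_i\,u_{t_i}+\delta\mu\,m=0,$$
so it vanishes by (N2). By the implicit function theorem, (9) has a unique nearby solution, smooth in $(\theta,q,\tilde U_t,\tilde U_q,\tilde U_{tq})$.

Let $m_0=m(\theta_0,q_0)$. Since $m_q$ is invertible, there are small balls $Q'\ni q_0$ and $B\ni m_0$ with the following property. For $\theta$ near $\theta_0$, every map $C^1$-close to $m(\theta,\cdot)$ is a diffeomorphism from $Q'$ onto a set containing $B$.

Let $\zeta(m)$ be a cutoff supported in $B$ and equal to one near $m_0$. Choose compact neighborhoods $O_1\subset O_s\times O_t$ of $\theta_0$ and $Q_1\subset Q'$ of $q_0$ so small that $\zeta=1$ near $m(O_1\times Q_1)$. Let $\eta(\theta)\ge0$ be a cutoff supported in the interior of $O_1$ and equal to one near $\theta_0$. Put
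$$\tilde U=U+\eta(\theta)\,(P-C|P|),$$
where the constant $C$ makes $\tilde U\le U$ on $\Theta\times Q'$. Let $\tilde m$ solve (9) for $\theta\in O_1$, and let $\tilde m=m$ elsewhere.

*Step 2: productivity.* For $\theta\in O_1$, let $\tilde q(\cdot,\theta)$ be the inverse of $\tilde m(\theta,\cdot)$, and set
$$\tilde f(m,\theta)=f(m,\theta)+\zeta(m)\big[\tilde U(\theta,\tilde q(m,\theta))-S(m,\theta)\big].$$
The bracket vanishes off the support of $\eta$ and is $O(|P|)$ with all derivatives. Put $\tilde f=f$ for $\theta\notin O_1$.

On and near $O_1\times Q_1$ we have $\tilde S(\tilde m,\theta)=\tilde U$. Differentiate this identity and the first two equations of (9) in $q$. The third equation then gives
$$\Big(\tilde S_m+\sum_i\tilde\lambda_iR_{i,m}-\tilde\mu q\Big)\tilde m_q=0.$$
So $\tilde m$ satisfies the Lagrange condition for the perturbed problem (4).

If $O_1\times Q_1$ and then $|P|$ are small, $\tilde m$ is its unique global solution. Indeed, compactness and the uniqueness in (N3) force every solution to be near $m_0$. Near $m_0$, the strict second-order condition and $\tilde\mu>0$ leave only $\tilde m$. Hence, on $O_1\times Q_1$,
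$$m\in\mathcal C(q),\quad R(m,\theta)=\tilde U_t\quad\Longrightarrow\quad\tilde S(m,\theta)\le\tilde U.\tag{10}$$

*Step 3: imitation.* Fix $s$ and $q\in Q_1$, and define $\tilde\rho$ and $\tilde\Gamma$ from $\tilde U$ and $\tilde m$. Then $\tilde\Gamma(t,t')-\Gamma(t,t')=\varphi(t)-\varphi(t')$, where
$$\varphi(t)=(\tilde U-U)(s,t,q)+c(\tilde m(s,t',q),s,t)-c(m(s,t',q),s,t).$$
By (9), $\nabla\varphi(t')=0$, and the second derivatives of $\varphi$ are $O(|P|)$. So the difference is $O(|P|)\,|t-t'|^2$. It is zero if both types lie outside $O_1$. Therefore $\tilde\Gamma\ge0$ everywhere, and Definition 2(b) holds with $\kappa/2$.

*Step 4: beliefs.* Take any feasible $m$. There are two cases.

- Some minimizer $t$ of $\tilde\rho(\cdot;m)$ has $(s,t)\in O_1$. Assign probability one to such a $t$. It is interior, so $R(m,\theta)=\tilde U_t$. By (10), the wage is at most $\min\tilde\rho$.
- No minimizer lies in $O_1$. Keep the original belief. We have $\tilde\rho\le\rho$, with equality outside $O_1$. So $\min\tilde\rho=\min\rho$, and every old minimizer is a new one. All of them lie outside $O_1$, where $\tilde f=f$, so the wage is unchanged.

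In both cases (1) holds.

By Step 3, a type in $O_1$ is the only minimizer at her own portfolio. She alone sends it, is correctly identified, and earns $\tilde U$. The portfolio of a type outside $O_1$ falls under the second case. It is sent by the same types as before, so Bayes' rule holds and she too earns $\tilde U$. By (1), no deviation earns more. Nondegeneracy persists by continuity and Step 2. ∎

**Proof of Theorem 2.** Let $d=n-k-1$ and $r=\min\{j,\lfloor d/2\rfloor\}$. The rank of $A$ is even, at most $d$, and at most $2j$. So $\operatorname{rank}A=2r$ is an open property. Richness is also open, since (3) determines $\lambda$ smoothly from $m$ and $U$.

For density we apply Lemma 2 three times. Each perturbation is small enough to preserve what has been achieved. Each has $P_t=P_q=P_{tq}=0$ at the base point, so by (9) it leaves $m,\lambda,\mu,V$ and $W$ unchanged there. We use the following consequence of $\lambda\ne0$:

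$(*)$ The map $X\mapsto X(0,\lambda)$ from symmetric $k\times k$ matrices to $\mathbb R^k$ is onto.

*First perturbation.* Polynomials linear in $q-q_0$ move the vectors $\partial^\alpha_\theta u$ with $|\alpha|\le3$ freely, except for $u$ and the $u_{t_i}$, which we hold fixed. These last are already independent by (N2). Differentiating (3) gives
$$-\mu m_{\theta_l}\equiv\nu_l:=u_{\theta_l}+\sum_i\lambda_iu_{t_i\theta_l}\pmod V.\tag{11}$$
By $(*)$, the $\nu_l$ move freely. We may thus assume that $V+\operatorname{span}(m_\theta)$ has dimension $\min\{n,k+j+1\}$. The restrictions of the $u_{t_i}$ to $K$ then span a space of dimension $\min\{j,d\}\ge r$. If $n\ge n^*$, we may also assume that all the $\partial_\theta^\alpha u$ are independent.

*Second perturbation.* With $u_{t_i}$ and $W$ frozen at the base point, take
$$P=\sum_i\big[u_{t_i}\cdot(q-q_0)\big]\big[a_i(\theta)\cdot(q-q_0)\big],\qquad a_i(\theta)\in W.$$
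The solution of (9) at $q=q_0$ is unchanged for all nearby $\theta$. Hence $K$ is unchanged, as are the $\partial^\alpha_\theta u$.

Differentiate (9) in $q$ along $v$ at $(\theta,q_0)$, and let $\Delta$ denote the change caused by $P$. The first two equations show that $\Delta(m_qv)$ lies in the space $W$ at $(\theta,q_0)$. The third gives
$$\Big(P_{qq}+\sum_h\lambda_hP_{t_hqq}\Big)v+\sum_i\Delta(g_i\cdot v)\,u_{t_i}+\Delta(\mu_q\cdot v)\,m+\mu\,\Delta(m_qv)=0.\tag{12}$$
For constant $a_i$, taking $V$-components at the base point yields $\Delta g_i=-a_i$. So the $g_i$ move freely modulo $V$.

Moreover, $W+\operatorname{span}(m,m_t)=\mathbb R^n$, because $q\cdot m=1$, $q\cdot m_{t_i}=0$ and $R_mm_t$ is invertible. So the restrictions of the $g_i$ to $K$ also move freely.

Some choice of these restrictions gives (6) rank $2r$. Pick $r$ of the $u_{t_i}$ that are independent on $K$, pair them with $r$ further independent covectors, and set the other $g_i$ to zero. A minor of order $2r$ is therefore a nonzero polynomial in the $a_i$, and it is nonzero for some arbitrarily small $a_i$. This proves the rank formula.

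*Third perturbation.* Use the same $P$ with $a_i(\theta)$ homogeneous quadratic in $\theta-\theta_0$. The first term of (12) now vanishes at $\theta_0$. To first order in $\theta-\theta_0$, (12) gives
$$\Delta g_i=-\sum_h\lambda_h\,\partial_{t_h}a_i(\theta).$$
By $(*)$, this is an arbitrary linear function with values in $W$. So the $\partial_{\theta_l}g_i$ move freely modulo $V$, while the other vectors in (7) stay fixed.

The space $V$ is spanned by members of (7). When $n\ge n^*$, the three perturbations can therefore make all of (7) independent. ∎

**Proof of Corollary 1.** Part (b), and sufficiency in part (a), follow from Theorems 1(a) and 2. If $n\le k+2$, then $\dim K\le1$, so $A=0$ at every regular point. At the point of Proposition 1, $\sigma$ is negative definite (vacuously so if $K=\{0\}$), and it remains so in every nearby equilibrium. By Theorem 1(c), all these equilibria share their local data with human capital economies. The property in (a) is therefore not dense. ∎

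## Proof of Theorem 3

We recover $V$, and then $u$, from the data.

Let $Z$ be a smooth family of subspaces of $\mathbb R^n$ indexed by $\mathcal D$. Say that $p\in Z$ *persists* along $\xi\in\mathbb R^k\setminus\{0\}$ if $\partial_\xi p\in Z$, where $p$ is extended to a smooth section of $Z$ and $q$ is held fixed. This does not depend on the extension, because a section that vanishes at a point has its derivative there in $Z$. Let $Z^\sharp$ be the set of vectors that persist along some direction. The directions $\xi$ correspond to the tangents of $\mathcal D(q)$, so $Z^\sharp$ is determined by the data whenever $Z$ is.

*Step 1: an observable subspace.* Let $E\subset\mathbb R^n$ be the orthogonal complement of $\ker A\subset K$. By (6), $\operatorname{rank}A=2j$ if and only if the vectors $m$, $m_{\theta_l}$, $u_{t_i}$, $g_i$ are independent. In that case (6) and (11) give
$$E=V+\operatorname{span}(\nu_l)+\operatorname{span}(g_i).$$
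If also $\lambda\ne0$, take $\xi=(0,\lambda)$. Then $\partial_\xi u\in V$. Also $\partial_\xi u_{t_i}=\nu_l-u_{t_i}\in E$, where $\theta_l=t_i$. Hence
$$V\subset E^\sharp.\tag{13}$$
This step does not use richness.

*Step 2: the rich economy.* Richness holds throughout a neighborhood. Identify the independent vectors $\partial^\alpha_\theta u$ with monomials, so that repeated directional derivatives of $u$ correspond to products of linear forms. A product of nonzero linear forms is nonzero.

In particular, the second-order part $\partial_\beta\partial_{(0,\lambda)}u$ of $\sum_l\beta_l\nu_l$ is nonzero when $\beta\ne0$. So the $\nu_l$ and $g_i$ are independent modulo $V$, and $\operatorname{rank}A=2j$.

Suppose $p=v+\sum_l\beta_l\nu_l+\sum_i\gamma_ig_i$, with $v\in V$, persists in $E$ along $\xi$. Work modulo the span of the $g_i$ and of the $\partial_\theta^\alpha u$ with $|\alpha|\le2$. This span contains $E$, so
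$$0\equiv\partial_\xi p\equiv\sum_{l,i,h}\beta_l\lambda_i\xi_h\,u_{t_i\theta_l\theta_h}+\sum_{i,h}\gamma_i\xi_h\,\partial_{\theta_h}g_i .$$
Richness forces $\beta=0$ and $\gamma=0$. Together with (13), this gives $E^\sharp=V$.

Next suppose $p=\beta_0u+\sum_i\beta_iu_{t_i}$ persists in $V$ along $\xi$. The second-order part of $\partial_\xi p$ must vanish, so $\beta_i=0$ for $i\ge1$. Finally, $\partial_\xi u\in V$ exactly when $\xi$ has no $s$-component. Thus $V^\sharp=\mathbb Ru$, and $u$ persists in $V$ exactly along the hidden directions.

*Step 3: the other economy.* Mark its objects with tildes. It has the same $A$, so Theorem 1(a) implies that it has exactly $j$ hidden dimensions.

By Step 1, $\dim\tilde V=j+1$, and $\tilde u$ and the $\tilde g_i$ are nonzero. Since $\tilde g_i=\nabla_q\tilde\lambda_i$, we have $\tilde\lambda\ne0$ on a dense set. There (13) gives $\tilde V\subset E^\sharp=V$. By dimension and continuity, $\tilde V=V$ everywhere.

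Hence $\tilde u$ persists in $V$ along all the hidden directions of the other economy. By Step 2, $\tilde u$ is a multiple of $u$, which proves (b). The two $j$-dimensional spaces of hidden directions must also coincide. They are the tangent spaces of the groups in (a), so those groups agree locally.

If the matching is the same, both economies have the same invertible $m_q$. By (5), $\tilde S_m$ is then a nonzero multiple of $S_m$ on a neighborhood of $(m_0,\theta_0)$. This proves (c). ∎

## Proof of Theorem 4

A separated lowest type receives the worst belief, so she maximizes surplus whether or not types are hidden. In the markets of (i), therefore,
$$F_x(x_0,\underline t)=\pi b'(y),\qquad\tilde F_x(x_0,\underline t)=\pi\tilde b'(y).$$
Hence $\tilde b'=\gamma b'$ on $I$ for some constant $\gamma$. We may assume there is a point that is regular in both economies and has $y\in I$. At that point (2) gives $\tilde b'>0$, so $\gamma>0$. Rescale the second economy so that $\gamma=1$.

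At a regular point $x_t\ne0$, since $m_t\ne0$ and $y_t=-\pi x_t$. Also $S_m\cdot m_t=-e$, by the proof of Lemma 1 if $t$ is hidden and by (2) if it is public. Thus
$$\pi b'(y)=F_x+\frac e{x_t}=\tilde F_x+\frac{\tilde e}{x_t}.\tag{14}$$

Suppose $e\ne\tilde e$ at such a point. Nearby, $1/x_t=(\tilde F_x-F_x)/(e-\tilde e)$ is a smooth function of $(x,t)$ alone. By (14), so is $\pi b'(y)$, which we call $Z(x,t)$. Differentiating $\pi b'(y)=Z$ in $t$ within a market gives
$$-\frac{b''(y)}{b'(y)^2}=\frac{Z_x+Z_t/x_t}{Z^2},$$
which again depends only on $(x,t)$.

Fix $t$. A smooth function of two variables is constant along some nontrivial arc in every open set, so take such an arc for $(\pi,M)\mapsto x$. Along it, $\pi b'(y)$ is constant and $M=\pi x+y$. If $y$ were constant, so would be $\pi$ and $M$. Hence $y$ covers an interval on which $b''/(b')^2$ is constant, contradicting (ii).

Therefore $e=\tilde e$, and (14) gives $F_x=\tilde F_x$. ∎
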